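# A Short Convergence Proof for a Viscosity Method for Variational Inclusions, Equilibrium Problems, and Fixed Point Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Plubtieng and Sriprad (2009). Their scheme approximates a common solution of an equilibrium problem, a variational inclusion with an $\alpha$-inverse-strongly monotone term, and a countable family of fixed point problems. The proof works with a running average of the iterates and uses neither asymptotic regularity nor the demiclosedness principle. It covers every step size $0<\lambda<2\alpha$, and it allows the summability assumptions on the mappings and on the resolvent parameters to be replaced by mere convergence. The published statement also admits $\lambda=2\alpha$, where we show that it is false. At that value we prove convergence under an additional fixed point condition, which is necessary when the family consists of a single mapping.

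## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. A bifunction $F:C\times C\to\mathbb R$ defines an equilibrium problem, with solution set
$$EP(F)=\{x\in C: F(x,y)\ge0\ \ \forall y\in C\}.\tag{1.1}$$
Mappings $A:H\to H$ and $M:H\to2^H$ define a variational inclusion, with solution set
$$I(A,M)=\{x\in H:0\in Ax+Mx\}.\tag{1.2}$$
We write $\operatorname{Fix}(S)$ for the fixed point set of a mapping $S$, and we call $S$ nonexpansive if it is $1$-Lipschitz.

Let $f$ be a contraction and $B$ a strongly positive bounded linear operator. Marino and Xu [1] studied the viscosity iteration $x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)Sx_n$ for a nonexpansive $S$. Plubtieng and Punpaeng [2] added an equilibrium step to it, and Peng et al. [3] treated an equilibrium problem together with an inclusion in the case $B=I$. Plubtieng and Sriprad [4] combined these schemes, with $C=H$ and a sequence $\{S_n\}$ of nonexpansive mappings:
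$$\begin{gathered}
u_n\in C,\qquad F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\
y_n=(I+\lambda M)^{-1}(u_n-\lambda Au_n),\\
x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)S_ny_n.
\end{gathered}\tag{1.3}$$
Here $M$ is maximal monotone and $A$ is $\alpha$-inverse-strongly monotone. Their main result [4, Theorem 3.2] assumes that $0<\lambda\le2\alpha$, that
$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\sum_n|\alpha_{n+1}-\alpha_n|<\infty,\tag{1.4}$$
and that, for every bounded $K\subset H$,
$$\liminf_n r_n>0,\qquad\sum_n|r_{n+1}-r_n|<\infty,\qquad\sum_n\sup_{x\in K}\|S_{n+1}x-S_nx\|<\infty.\tag{1.5}$$
It also assumes that $S=\lim_nS_n$ satisfies $\operatorname{Fix}(S)=\bigcap_n\operatorname{Fix}(S_n)$, and that
$$\Omega:=\bigcap_n\operatorname{Fix}(S_n)\cap EP(F)\cap I(A,M)\neq\emptyset.\tag{1.6}$$
The conclusion is that $x_n$, $u_n$, and $y_n$ converge strongly to the point $z=P_\Omega(I-B+\gamma f)(z)$. This conclusion is false in general for $\lambda=2\alpha$ (Example 3.4), so a restriction is unavoidable at that one value.

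The shortest route to the theorem that we know in the literature merges the steps of (1.3) into one nonexpansive mapping $W_n$ and then follows the classical proof of Wittmann's theorem [5, 6]. Chancelier [7] develops this method for viscosity iterations with compositions. Alternatively, one can start from the theorem of Aoyama et al. [8] and apply a reduction like those of Suzuki [9] and Aoyama and Kimura [10]. Written out in full, either version has four stages:

1. bound $W_{n+1}-W_n$ summably on bounded sets;
2. deduce asymptotic regularity, $\|x_{n+1}-x_n\|\to0$;
3. deduce that $x_n$ is an approximate fixed point;
4. apply demiclosedness or the convergence of an implicit scheme.

We keep the merged mapping and replace these four stages by a single inequality, (3.6) below. The reason this works is that the usual estimate for $\|x_n-z\|^2$ involves only a weighted average of the iterates. Weak limits of such averages can be identified by telescoping. Consecutive mappings are never compared, so (1.5) can be weakened to $r_n\to r>0$ and $S_n\to S$ pointwise.

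The telescoping device comes from the nonlinear ergodic theory of Baillon [11] and Brézis and Browder [12]. The closest use of it that we know is by Shioji and Takahashi [13]. They apply Banach limits to a similar inequality for Halpern's iteration, and then need asymptotic regularity to return to ordinary limits. Our contribution is to average with the weights that the iteration itself produces, which makes that return unnecessary.

## 2. Preliminaries

We use the Banach contraction principle, weak sequential compactness of bounded sets, and the following standard facts. The fixed point set of a nonexpansive mapping on $H$ is closed and convex. The projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive, and $z=P_Dw$ if and only if $z\in D$ and $\langle w-z,x-z\rangle\le0$ for all $x\in D$.

From now on, $M$ is maximal monotone, and $A$ is $\alpha$-inverse-strongly monotone for some $\alpha>0$, that is,
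$$\langle Ax-Ax',x-x'\rangle\ge\alpha\|Ax-Ax'\|^2\quad\forall x,x'\in H.$$
The bifunction $F$ satisfies the following conditions for all $x,y,w\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tw+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

The next lemma is the only other result we quote. It says just that the steps of (1.3) can be carried out.

**Lemma 2.1** (See [14, 15] and [16]). *Let $x\in H$ and $r,\lambda>0$. There is $u\in C$ with*
$$F(u,y)+\frac1r\langle y-u,u-x\rangle\ge0\quad\forall y\in C,\tag{2.1}$$
*and there is $w\in H$ with $x\in w+\lambda Mw$.*

Both points are unique, as we show below. We denote them by $u=T_rx$ and $w=J_{M,\lambda}x$, and we put $G=J_{M,\lambda}(I-\lambda A)$. Directly from the definitions,
$$\operatorname{Fix}(T_r)=EP(F),\qquad\operatorname{Fix}(G)=I(A,M).$$

Say that $R:H\to H$ has *property* (E) if it is nonexpansive and $\|Rx-Rx'\|=\|x-x'\|$ implies $Rx-Rx'=x-x'$. This property clearly passes to compositions. The following facts are well known (for part (3), compare [17]), and we include their proofs.

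**Lemma 2.2.**

1. *$T_r$ has property (E), and $\|T_sx-T_rx\|\le|1-s/r|\,\|x-T_rx\|$ for $r,s>0$.*
2. *$G$ is nonexpansive if $0<\lambda\le2\alpha$, and has property (E) if $0<\lambda<2\alpha$.*
3. *If $V$ is nonexpansive, $R$ has property (E), and they have a common fixed point, then $\operatorname{Fix}(VR)=\operatorname{Fix}(V)\cap\operatorname{Fix}(R)$.*

*Proof.* (1) Let $u,u'$ solve (2.1) for $x,x'$. Test the two inequalities at $y=u'$ and $y=u$, add them, and use (A2). This gives $\langle u-u',(x-x')-(u-u')\rangle\ge0$, and so
$$\|u-u'\|^2+\|(x-x')-(u-u')\|^2\le\|x-x'\|^2.\tag{2.2}$$
Thus $T_r$ is single-valued and has property (E). Since (2.1) depends on $x$ and $r$ only through $(x-u)/r$, the point $u=T_rx$ also equals $T_s\big(u+\frac sr(x-u)\big)$. The estimate follows because $T_s$ is nonexpansive.

(2) Monotonicity of $M$ gives (2.2) for $J_{M,\lambda}$ as well, so $J_{M,\lambda}$ is single-valued and has property (E). It remains to note that
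$$\|(I-\lambda A)x-(I-\lambda A)x'\|^2\le\|x-x'\|^2-\lambda(2\alpha-\lambda)\|Ax-Ax'\|^2.$$

(3) Let $p$ be a common fixed point and let $VRx=x$. Then $\|x-p\|\le\|Rx-p\|\le\|x-p\|$. Property (E) gives $Rx=x$, and then $Vx=x$. The reverse inclusion is obvious. $\square$

The last lemma adds a telescoping term to the familiar recursive inequality of [6].

**Lemma 2.3.** *Let $\{t_n\}\subset[0,1]$ satisfy the conditions (1.4). Let $\{s_n\}$, $\{h_n\}$, $\{\varepsilon_n\}$ be real sequences such that $\{h_n\}$ is bounded, $\varepsilon_n\to0$, and*
$$s_{n+1}\le(1-t_n)s_n+t_n(h_n-h_{n+1}+\varepsilon_n).$$
*Then $\limsup_ns_n\le0$.*

*Proof.* Put $L=\sup_n|h_n|$ and $d_n=t_nh_n+L\sum_{k\ge n}|t_{k+1}-t_k|$. Then $d_n\to0$ and $t_n(h_n-h_{n+1})\le d_n-d_{n+1}$. Fix $\delta>0$. For all large $n$ we have $d_n+\varepsilon_n\le\delta$, and hence
$$s_{n+1}+d_{n+1}-\delta\le(1-t_n)(s_n+d_n-\delta).$$
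Since $\prod_{n\ge N}(1-t_n)=0$ for every $N$, iterating gives $\limsup_ns_n\le\delta$. $\square$

## 3. Main Results

The following assumptions hold throughout this section:

- $f:H\to H$ is a contraction with constant $\beta\in(0,1)$;
- $B$ is a bounded linear operator with $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$, where $\bar\gamma>0$;
- $0<\gamma<\bar\gamma/\beta$;
- $\{\alpha_n\}\subset[0,1]$ satisfies (1.4).

Put $c=(\bar\gamma-\gamma\beta)/2>0$. Expanding $\|x-\rho Bx\|^2$ gives $\|I-\rho B\|\le1-\rho\bar\gamma+\frac12\rho^2\|B\|^2$ for $\rho\ge0$. Hence
$$\|I-\rho B\|+\rho\gamma\beta\le1-c\rho\qquad\text{for all sufficiently small }\rho\ge0.\tag{3.1}$$
For a nonempty closed convex set $D$, consider the variational inequality
$$z\in D,\qquad\langle(B-\gamma f)z,z-x\rangle\le0\quad\forall x\in D.\tag{3.2}$$
For any $\rho>0$, its solutions are the fixed points of $P_D(I-\rho B+\rho\gamma f)$. By (3.1), this mapping is a contraction when $\rho$ is small. So (3.2) has exactly one solution, and it is characterized by $z=P_D(I-B+\gamma f)(z)$.

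We first treat a single sequence of mappings.

**Theorem 3.1.** *Let $W_n:H\to H$ be nonexpansive mappings that converge pointwise to $W$, and suppose that $\emptyset\ne\operatorname{Fix}(W)\subset\operatorname{Fix}(W_n)$ for all $n$. Then, for any $x_1\in H$, the sequence*
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)W_nx_n$$
*converges strongly to the solution $z$ of (3.2) with $D=\operatorname{Fix}(W)$.*

*Proof.* The limit $W$ is nonexpansive, so $z$ is well defined. Put
$$\Phi_n=\alpha_n\gamma f+(I-\alpha_nB)W_n,\qquad t_n=c\alpha_n,\qquad v=\frac{\gamma f(z)-Bz}{c}.$$
After discarding finitely many terms, we have $t_n\le1$, and $\Phi_n$ is $(1-t_n)$-Lipschitz by (3.1). Since $x_{n+1}=\Phi_nx_n$ and $\Phi_nz=z+t_nv$,
$$\|x_{n+1}-z-t_nv\|\le(1-t_n)\|x_n-z\|.$$
By induction, $\|x_n-z\|\le\max\{\|x_1-z\|,\|v\|\}$. Squaring the displayed inequality gives the usual estimate (compare [1])
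$$\|x_{n+1}-z\|^2\le(1-t_n)\|x_n-z\|^2+2t_n\langle v,x_{n+1}-z\rangle.\tag{3.3}$$

Define the running average
$$m_1=x_1,\qquad m_{n+1}=(1-t_n)m_n+t_nx_{n+1},\tag{3.4}$$
which is bounded. By (3.3), the numbers $e_n=\|x_n-z\|^2-2\langle v,m_n-z\rangle$ satisfy $e_{n+1}\le(1-t_n)e_n$, so $\limsup_ne_n\le0$. Choose a weakly convergent subsequence $m_{n_j}\rightharpoonup y$ along which $\langle v,m_n-z\rangle$ tends to its upper limit. Then
$$\limsup_n\|x_n-z\|^2\le2\langle v,y-z\rangle.\tag{3.5}$$
By (3.2), the right side is nonpositive if $Wy=y$. So it is enough to prove that $Wy=y$.

The function $\ell(x)=\|x-Wy\|^2-\|x-y\|^2$ is continuous and affine, because the terms $\|x\|^2$ cancel. Since $\Phi_n$ is nonexpansive and $\Phi_ny\to Wy$,
$$\|x_{n+1}-Wy\|\le\|x_n-y\|+\|\Phi_ny-Wy\|=\|x_n-y\|+o(1).$$
Square this and write $h_n=\|x_n-y\|^2$, a bounded sequence. We get $\ell(x_{n+1})\le h_n-h_{n+1}+o(1)$. Applying $\ell$ to (3.4) therefore gives
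$$\ell(m_{n+1})\le(1-t_n)\ell(m_n)+t_n\big(h_n-h_{n+1}+o(1)\big).\tag{3.6}$$
By Lemma 2.3,
$$\|y-Wy\|^2=\ell(y)=\lim_j\ell(m_{n_j})\le0.\qquad\square$$

We now apply Theorem 3.1 to the scheme (1.3).

**Theorem 3.2.** *Let $F$, $A$, $M$ be as in Section 2. Let $S_n:H\to H$ be nonexpansive mappings that converge pointwise to $S$, with $\operatorname{Fix}(S)=\bigcap_n\operatorname{Fix}(S_n)$, and assume (1.6). Let $\{r_n\}\subset(0,\infty)$ converge to some $r\in(0,\infty)$. Suppose that either*

- *(a) $0<\lambda<2\alpha$, or*
- *(b) $\lambda=2\alpha$ and $\operatorname{Fix}(SG)\cap EP(F)=\Omega$.*

*Then, for any $x_1\in H$, the sequences $\{x_n\}$, $\{u_n\}$, $\{y_n\}$ of (1.3) converge strongly to $z=P_\Omega(I-B+\gamma f)(z)$, the unique solution of (3.2) with $D=\Omega$.*

*Proof.* The scheme (1.3) is the iteration of Theorem 3.1 with $W_n=S_nGT_{r_n}$. These mappings are nonexpansive and fix every point of $\Omega$. They converge pointwise to $W=SGT_r$, since by Lemma 2.2
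$$\|W_nx-Wx\|\le|1-r_n/r|\,\|x-T_rx\|+\|S_nGT_rx-SGT_rx\|\to0.$$
Lemma 2.2(3) gives $\operatorname{Fix}(W)=\operatorname{Fix}(SG)\cap EP(F)$. In case (a) it also gives $\operatorname{Fix}(SG)=\operatorname{Fix}(S)\cap I(A,M)$. Thus $\operatorname{Fix}(W)=\Omega$ in both cases, and $x_n\to z$ by Theorem 3.1. Finally, $u_n=T_{r_n}x_n$ and $y_n=Gu_n$, so
$$\|y_n-z\|\le\|u_n-z\|\le\|x_n-z\|\to0.\qquad\square$$

Taking $C=H$ in the next corollary gives the theorem of Plubtieng and Sriprad for every $\lambda$ in their range except $2\alpha$.

**Corollary 3.3** (Compare [4, Theorem 3.2]). *Let $F$, $A$, $M$ be as in Section 2, and let $0<\lambda<2\alpha$. Suppose that the nonexpansive mappings $S_n$ and the positive numbers $r_n$ satisfy (1.5) and (1.6), and that $S=\lim_nS_n$ satisfies $\operatorname{Fix}(S)=\bigcap_n\operatorname{Fix}(S_n)$. Then the sequences $\{x_n\}$, $\{u_n\}$, $\{y_n\}$ of (1.3) converge strongly to $z=P_\Omega(I-B+\gamma f)(z)$.*

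*Proof.* By (1.5), $\{r_n\}$ is a Cauchy sequence with positive limit, and $\{S_nx\}$ is a Cauchy sequence for each $x$. Apply Theorem 3.2(a). $\square$

The hypotheses of Theorem 3.2 are strictly weaker than (1.5). For instance, on $\ell^2$ let $S_n(\xi_1,\xi_2,\dots)=(\xi_1,-\xi_2,\dots,-\xi_{n+1},0,0,\dots)$. These mappings converge pointwise and have the same fixed points as their limit, but $\|S_{n+1}-S_n\|=1$ for all $n$.

We finish by showing that the endpoint cannot be included without a further condition.

**Example 3.4.** Take $C=H=\mathbb R$, $F=0$, $M=0$, $A=I$, $\alpha=1$, and $\lambda=2$. Take also $S_n=-I$, $B=I$, $\bar\gamma=\gamma=1$, $f\equiv1$, $\beta=\frac12$, $r_n=1$, and $\alpha_n=1/(n+1)$. All hypotheses of [4, Theorem 3.2] hold, and $\Omega=\{0\}$. However, $u_n=x_n$ and $y_n=-x_n$, so
$$x_{n+1}=\alpha_n+(1-\alpha_n)x_n.$$
Starting from $x_1=1$, we get $x_n=1$ for all $n$, which does not tend to $0$. The proof in [4] fails at its inequality (3.41), where the factor $\lambda(2\alpha-\lambda)$ vanishes.

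**Corollary 3.5.** *In the setting of Theorem 3.2, let $S_n=S$ for all $n$ and let $\lambda=2\alpha$, without assuming (b). Then $\{x_n\}$ converges to a point of $\Omega$ for every admissible $f$ and every $x_1$ if and only if $\operatorname{Fix}(SG)\cap EP(F)=\Omega$.*

*Proof.* Sufficiency is Theorem 3.2(b). For necessity, note that $\Omega\subset\operatorname{Fix}(SG)\cap EP(F)$ always holds. If $q$ lies in the larger set but not in $\Omega$, take $f\equiv\gamma^{-1}Bq$ and $x_1=q$. Then (1.3) gives $x_n=q$ for all $n$. $\square$
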